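\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Independence of gradients and a first-order method that is
nearly optimal for every modulus of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{alg}{Algorithm}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\LL{\mathcal{L}}
\newcommand\FF{\mathcal{F}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\begin{document}
\maketitle

\begin{abstract}
Linear conjugate gradient adapts to a matrix about which it is told
nothing, because its gradients stay independent.  We show that
independence of gradients also determines the cost of minimizing general
convex functions.  Smoothness is described by a modulus, that is, a bound
$f(x+d)+f(x-d)-2f(x)\le\Omega(d)$ that may vary with both the direction and
the length of $d$.  The feasible set is symmetric and is described, possibly
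approximately and with auxiliary variables, by an $\ell_1$ and an
$\ell_\infty$ constraint.  This covers $\ell_p$ balls, ellipsoids, and
symmetric polytopes with polynomially many vertices or facets.

For each such set we give one deterministic method that is not told
$\Omega$ and yet, for every $\Omega$, needs about as few function/gradient
evaluations as the best randomized method designed for that $\Omega$.  The
common count is the largest number of independent gradient differences
that $\Omega$ permits.  Both statements hold up to a factor, in the count
and in the accuracy, that for the sets just listed is polylogarithmic in
the dimension and in the inverse relative accuracy.  Only evaluations are
counted; the method solves auxiliary convex programs between them.
\end{abstract}

\section{Conjugate gradient and universal methods}
\label{sec:intro}

The conjugate gradient method (CG) of Hestenes and Stiefel \cite{HS} has no
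parameters, yet on a convex quadratic its running time responds to the
entire spectrum of the Hessian.  Its gradients are mutually orthogonal, and
a given spectrum leaves room for only so many orthogonal gradients of
significant size.  Nemirovsky and Yudin \cite{NY} carried part of this
reasoning over to smooth strongly convex functions.  Karimi and Vavasis
\cite{KV} read the inequalities in that argument as a measure of
\emph{independence}.  By testing them, and enforcing them with subspace
optimization when they fail, they reached the optimal iteration bound with no
knowledge of the parameters of the function.  Later methods bound the number
of gradient evaluations as well \cite{KV2} or dispense with the tests
\cite{KDG}.

These guarantees concern one class of functions, described by two numbers.
In this paper we ask whether independence accounts for the complexity of
every smoothness class, and whether one method can be optimal for all of
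them at once.  The problem is
\begin{equation}\label{eq:prob}
\min_{x\in K} f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and $K=-K$ is compact and convex.  This
includes unconstrained problems whose minimizer is known to lie in $K$.  An
\emph{evaluation} returns $f(x)$ and a subgradient at $x$, and an
\emph{$\epsilon$-solution} is a point of $K$ whose value is within
$\epsilon$ of the minimum.  We write $\|w\|_*=\max_{u\in K}\ip wu$, and
$\|\cdot\|$ without a subscript is the Euclidean norm.

A \emph{modulus} is an even function $\Omega:\R^n\to[0,\infty]$ such that
$\Omega(kd)\le k^2\Omega(d)$ for all positive integers $k$.  Let
$\FF(\Omega,G)$ be the class of convex $f$ such that
\begin{equation}\label{eq:mod}
f(x+d)+f(x-d)-2f(x)\le\Omega(d)\qquad\text{for all }x,d\in\R^n,
\end{equation}
and whose subgradients at points of $K$ satisfy $\|g\|_*\le G$.  Lipschitz
functions, and functions with H\"older or Lipschitz gradient in any norm,
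are described in this way.  So are Hessians bounded by a matrix, functions
that are smooth in some directions only, and sums of all these.  In fact
every convex $f$ has a modulus of its own, the supremum $\Omega_f(d)$ over
$x$ of the left side of \eqref{eq:mod}.  (A second difference with step $kd$
is a sum of $k^2$ second differences with step $d$.)

We do place a restriction on $K$.  A \emph{representation} of $K$ of size
$M\ge3$ and distortion $D\ge1$ consists of matrices $T\in\R^{n\times n'}$ and
$A,B\in\R^{M\times n'}$, with $\ker A\cap\ker B=\{0\}$, such that
\begin{equation}\label{eq:rep}
K\subseteq Q\subseteq DK,\qquad
Q=\{Ty:\ \|Ay\|_1\le1,\ \|By\|_\infty\le1\}.
\end{equation}
Symmetric polytopes with $2M$ vertices or $2M$ facets have such a
representation with $D=1$.  Ellipsoids, $\ell_p$ balls, and all bodies
invariant under permutations and sign changes of the coordinates have one
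with $M=O(n\log n)$ and $D=O(\log n)$; see Section~\ref{sec:remarks}.

Let $N^*(\Omega,G,\epsilon)$ be the least number of evaluations with which a
randomized method that knows $K$, $\Omega$ and $G$ can find an
$\epsilon$-solution, with probability at least $1/2$, for each
$f\in\FF(\Omega,G)$.  Our main result, Theorem~\ref{thm:main}, is a
deterministic method that is given only $K$, its representation, and
$\epsilon$.  For every modulus $\Omega$ and every $G\ge\epsilon$, it solves
each $f\in\FF(\Omega,G)$ within
\begin{equation}\label{eq:main}
\lambda\bigl(1+N^*(\Omega,G,\epsilon/\lambda)\bigr)\ \text{ evaluations},
\qquad \lambda=D\,\bigl(\log_2(2MDG/\epsilon)\bigr)^{C},
\end{equation}
where $C$ is an absolute constant.  Taking $\Omega=\Omega_f$, we see that on
each individual function the method competes with the best guarantee
available to someone who knows exactly how smooth that function is in every
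direction and at every scale.  The proof also identifies $N^*$, to the same
precision, with a count of independent vectors.

Earlier optimality results treat particular families of moduli.  For
$\ell_p$ balls with smoothness measured in the same norm, optimal rates are
due to Nemirovsky and Yudin \cite{NY}, Nemirovskii and Nesterov \cite{NN},
and Guzm\'an and Nemirovski \cite{GN}; see \cite{AllDim} for the Euclidean
case in all dimensions.  The case of two different $\ell_p$ norms was posed
by Guzm\'an \cite{Guz}.  It was recently addressed by Bullins, Guzm\'an,
Mart\'inez-Rubio and Molina \cite{BGMM} for Lipschitz functions and by
Loginov et al.\ \cite{Log} for smooth ones.  The universal methods of
Nesterov \cite{Nes}, Lan \cite{Lan}, and Jiang, Tang and Zhang \cite{JTZ}
adapt to an unknown H\"older exponent and constant, but in a norm that is
fixed in advance.  Liu et al.\ \cite{Liu} adapt to the spectrum of the
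Hessian when the function is quadratic or its Hessian is Lipschitz.  In
\eqref{eq:main} the modulus is arbitrary and unrelated to $K$.  To our
knowledge the complexity had not been determined at this level of
generality even for methods that know $\Omega$.

Our notion of independence is known in learning theory as fat-shattering,
and Srebro and Sridharan (see \cite{Sri}) used it to bound the complexity of
Lipschitz optimization from below.  The main new step here goes the other
way.  It is a cutting-plane rule that \emph{forces} a large share of the
gradients it receives to be independent (Sections~\ref{sec:detect}
and~\ref{sec:extract}).  The rule descends from the inscribed ellipsoid
method of Tarasov, Khachiyan and Erlikh \cite{TKE}.  Like the online methods
of Foster, Rakhlin and Sridharan \cite{FRS}, it has a guarantee in terms of
the vectors actually observed.  In Section~\ref{sec:method} we combine it
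with a line search toward the current center, a device also used by Bubeck
and Lee \cite{BL}.  The line search is the source of acceleration, and no
subspace of dimension greater than one is searched.

\section{An analysis of independence}
\label{sec:analysis}

We say that $w_1,\dots,w_m\in\R^n$ are \emph{$\epsilon$-independent} if
\begin{equation}\label{eq:indep}
\Bigl\|\sum_{j=1}^m\xi_jw_j\Bigr\|_*\ge\epsilon\sum_{j=1}^m|\xi_j|
\qquad\text{for all }\xi\in\R^m.
\end{equation}
The two sides are the support functions of
$\{(\ip{w_j}u)_j:u\in K\}$ and of $[-\epsilon,\epsilon]^m$.  Hence
\eqref{eq:indep} holds if and only if for each $\sigma\in\{\pm1\}^m$ there is
a $u\in K$ with $\ip{w_j}u=\epsilon\sigma_j$ for all $j$.

Fix $K$, $\Omega$ and $G$.  The \emph{independence number} $m(\epsilon)$ is
the largest $m$ for which there exist $\epsilon$-independent vectors
$w_1,\dots,w_m$ with $\|w_j\|_*\le G$ and
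\begin{equation}\label{eq:small}
\ip{w_j}d\le\Omega(d)+\epsilon/m\qquad\text{for all $d$ and $j$}.
\end{equation}
It is $0$ if there are no such vectors.  Multiplying the $w_j$ by a number in
$(0,1)$ shows that $m(\epsilon)$ is nonincreasing in $\epsilon$.  Also
$m(\epsilon)\le\dim K$, which is at most $2M$ when \eqref{eq:rep} holds.
Condition \eqref{eq:small} is the one satisfied by differences of gradients,
as the first lemma shows.

\begin{lemma}\label{lem:two}
Let $f$ satisfy \eqref{eq:mod}.  Let $\phi,\phi'\le f$ be affine functions
with gradients $g,g'$.  Then for all $x$ and $d$,
\[
\ip{g'-g}d\le\Omega(d)+\bigl(f(x)-\phi(x)\bigr)+\bigl(f(x)-\phi'(x)\bigr).
\]
\end{lemma}

\begin{proof}
Substitute $f(x+d)\ge\phi'(x)+\ip{g'}d$ and $f(x-d)\ge\phi(x)-\ip gd$ in
\eqref{eq:mod}.
\end{proof}

We next show that independent vectors are an obstacle for every method.

\begin{theorem}\label{thm:lower}
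Let $m=m(\epsilon)\ge1$ and $r=2+\ln m$.  Then
\[
N^*\bigl(\Omega,G,\epsilon/(2400r)\bigr)\ge m/20-1.
\]
\end{theorem}

\noindent{\bf Remark.}
This theorem needs no representation of $K$.  The method may evaluate $f$
outside $K$, and the hard functions are differentiable and have a global
minimizer in $K$.  The local smoothing below follows \cite{GN}, and the
counting of hidden random choices is in the spirit of \cite{BGP}.

\begin{proof}
Let $W$ be the matrix whose rows are the $w_j$.  Put $\eta=\epsilon/m$ and
$\tau=\eta/6$.  Given $d$ with $a=\|Wd\|_\infty>0$, apply \eqref{eq:small}
to $\pm kd$ with $k=\lceil2\eta/a\rceil$.  We get
\begin{equation}\label{eq:huber}
\Omega(d)\ge\frac{ka-\eta}{k^2}\ge\frac a{2k}\ge\frac{a^2}{4\eta+2a}
\ge\min\Bigl(\frac{a^2}{8\eta},\frac a4\Bigr).
\end{equation}

For each $j\le m$ consider the $2m$ affine functions
$z\mapsto\pm z_j-3\tau i$, $i=1,\dots,m$, on $\R^m$.  We call them the
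\emph{candidates} for $j$.  Independently for each $j$, with probability
$1/2$ make one uniformly chosen candidate \emph{active}, and otherwise make
none active.  Let $P$ be the maximum of the constant $-\epsilon$ and the
active candidates, and define
\[
F(z)=\min_{y}\bigl\{P(z-y)+\|y\|_r^2/\tau\bigr\},\qquad
f(x)=F(Wx)/(800r).
\]
Both $P$ and $F$ are convex and $1$-Lipschitz for $\|\cdot\|_\infty$.
It follows that the minimizing $y$ has $\|y\|_\infty\le\tau$, and that
$\max(-\epsilon,P-\tau/4)\le F\le P$.

For $r\ge2$ one has
$\|y+y'\|_r^2+\|y-y'\|_r^2\le2\|y\|_r^2+2(r-1)\|y'\|_r^2$ \cite{BCL}, and our
choice of $r$ gives $\|y'\|_r\le e\|y'\|_\infty$.  Therefore $F$ is
differentiable, and its second differences with step $Wd$ are at most
$\min(2a,\,89ra^2/\eta)$.  By \eqref{eq:huber}, $f$ satisfies \eqref{eq:mod}.
Since $\|\nabla F\|_1\le1$, we conclude that $f\in\FF(\Omega,G)$.

By independence, some $u\in K$ makes all active candidates at most
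$-\epsilon$ at $Wu$, so $F(Wu)=-\epsilon=\min F$.  If $P(Wx)\ge-\epsilon/2$,
then $F(Wx)>-2\epsilon/3$.  Thus a method can reach the stated accuracy only
by finding an $x$ with $P(Wx)<-\epsilon/2$.

Fix the random choices of the method and count its output as one more
evaluation, for a total of at most $N$.  We answer an evaluation at $x$ as
follows.  Let $z=Wx$.  Inspect the candidates in decreasing order of their
values at $z$, until an active one is met or the values reach $-\epsilon$.
This determines $P(z)$.  Then inspect the remaining candidates whose values
exceed $P(z)-3\tau$; there are at most $2m$ of these.  The other candidates
do not affect $P$ within $\ell_\infty$ distance $3\tau/2$ of $z$, so $F$ is now
known near $z$.

Call an inspection a \emph{test} if its outcome is not implied by earlier
inspections, and a \emph{find} if it is a test that reveals an active
candidate.  After $k<2m$ failed tests for $j$, the next test for $j$ is a
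find with conditional probability $1/(4m-k)$, which lies between $1/(4m)$
and $1/(2m)$.  Hence the total numbers of finds and tests satisfy
\[
\E[\text{finds}]\le N\Bigl(1+\frac{2m}{2m}\Bigr)=2N,\qquad
\E[\text{tests}]\le4m\,\E[\text{finds}].
\]
At any $z$, each $j$ has at least $m$ candidates of value at least
$-3\tau m=-\epsilon/2$.  So if the method succeeds, each $j$ has had a find
or at least $m$ tests.  Therefore
\[
m\Pr[\text{success}]\le\E[\text{finds}]+\E[\text{tests}]/m\le10N,
\]
and success with probability $1/2$ requires $N\ge m/20$.
\end{proof}

\section{Detecting independence}
\label{sec:detect}

In this section and the next we set $f$ aside and study a game of $N$
steps.  At step $t$ we name a point $v_t\in K$ and receive a vector $w_t$.
The vectors are arbitrary, except that for some $u\in K$ and $\Gamma\ge1$,
both unknown to us,
\begin{equation}\label{eq:game}
\ip{w_t}{v_t-u}\ge1\quad\text{and}\quad\max_{q\in Q}\ip{w_t}q\le\Gamma
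\qquad(t=1,\dots,N).
\end{equation}
We want to choose the $v_t$ so that many of the $w_t$ have to be
independent.  Fix a representation \eqref{eq:rep} and put
\[
\kappa=\frac1{\ln M},\quad p=1+\kappa,\quad c=\frac\kappa{18},\quad
\Lambda=\frac{cN}4,\quad\beta=2+\ln\Gamma .
\]
Then $1<p<2$, and $\|a\|_p\le\|a\|_1\le e\|a\|_p$ on $\R^M$.  Let
$\hat w_j=T^{\top}w_j$, and let $W_t$ have rows
$\hat w_1^{\top},\dots,\hat w_t^{\top}$.  For a matrix $X$ with $n'$ rows,
$a(X)$ and $b(X)$ denote the vectors of Euclidean norms of the rows of $AX$
and $BX$.

A \emph{configuration of order $t$} is a pair of matrices $X=[y,S]$ and
$Z=[z,V]$, with $n'$ and $t$ rows respectively and the same number of
columns.  Here $y$ and $z$ are the first columns, $V$ has rank $t$, and
\begin{equation}\label{eq:adm}
Ty\in K,\qquad\|a(X)\|_p\le1,\qquad\|b(X)\|_\infty\le1.
\end{equation}
The configuration \emph{obeys cut $j$} if $z_j+\|V_j\|\le\ip{w_j}{v_j}$, where
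$V_j$ is row $j$ of $V$.  Its \emph{cost}, for positive weights $h\in\R^M$,
is
\[
\Lambda\sum_ia_i(X)^p+\sum_ih_ib_i(X)^2
+\tfrac12\|Z-W_tX\|_F^2-\tfrac t2-\tfrac12\ln\det VV^{\top}.
\]
The pair $(z,V)$ describes an ellipsoid of possible values of
$(\ip{w_j}u)_{j\le t}$.  The cost is low when this ellipsoid is large and
can nearly be reproduced by points of $Q$.

By \eqref{eq:adm}, $TX\xi\in eQ$ for every unit vector $\xi$.  Under
\eqref{eq:game}, therefore,
\begin{equation}\label{eq:rowbound}
\|\hat w_j^{\top}X\|\le e\Gamma\qquad(j=1,\dots,N).
\end{equation}
Multiplying $S$ and $V$ on the right by the same orthogonal matrix changes
neither the cost nor the constraints.  So we may always take $V=[V^0,0]$ with
$V^0$ lower triangular with positive diagonal.  In this \emph{triangular
form} the cost and the constraints are convex.  Deleting the trailing
columns of $S$ and $V$, where $V$ is zero, preserves the constraints and does
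not raise the cost.  With $V$ square the sublevel sets are compact, so the
minima below are attained, and we take all minimizers to have square $V$.

We can now state the rule.  It maintains weights $h^0\le h^1\le\cdots$,
starting from $h^0_i=\Lambda/M$.  Define two minima over configurations of
order $t$:
\begin{align*}
E_t&=\text{least cost, with weights $h^t$, subject to cuts }1,\dots,t;\\
E_t^-&=\text{least cost, with weights $h^{t-1}$, subject to cuts }1,\dots,t-1.
\end{align*}
Let $X_t$ and $X_t^-$ be the first matrices of the two minimizers.  In
particular $E_0=0$ and $X_0=0$.

At step $t$ we play $v_t=Ty$, where $y$ is the
first column of $X_{t-1}$.  After receiving $w_t$ we \emph{flag} the step if
\begin{equation}\label{eq:test}
E_t^-\le E_{t-1}-c/2.
\end{equation}
This is our test for independence.  At an unflagged step $h^t=h^{t-1}$.  At a
flagged step
\begin{equation}\label{eq:weights}
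h_i^t=h_i^{t-1}\bigl(1+(Bs_t)_i^2\bigr),
\end{equation}
where $s_t$ is the vector constructed in Lemma~\ref{lem:step}(b) below.  The
rule uses neither $u$ nor $\Gamma$, and it is well defined even if
\eqref{eq:game} fails.

The analysis rests on the fact that two well-separated configurations can be
merged into one that costs less than their average.

\begin{lemma}\label{lem:merge}
Let $(X,Z)$ and $(X',Z')$ be configurations of the same order, with costs $J$
and $J'$ for the same weights.  Suppose $z'_k+\|V'_k\|\le z_k$ for some $k$.
Then there is a configuration of cost at most $(J+J')/2-c$ that obeys every
cut obeyed by both.
\end{lemma}

\begin{proof}
Make $V$ and $V'$ square.  By the polar decomposition of $V^{-1}V'$, we may
assume that $V'=VP$ with $P$ symmetric positive definite.  Let
$\pi_1\le\pi_2\le\cdots$ be the eigenvalues of $P$, and let a bar denote the
average of the two configurations.  The average obeys the common cuts, and
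its cost is at most
\[
\frac{J+J'}2-\frac12\sum_i\ln\frac{(1+\pi_i)^2}{4\pi_i}.
\]
Every term of the sum is nonnegative.  If $\pi_1\le1/2$ we are done, since
$\frac12\ln\frac98>\frac1{18}>c$.

Suppose $\pi_1>1/2$.  We stretch the average along the line through the two
centers.  Let $R=(I-\kappa(I-P)^2(I+P)^{-2})^{1/2}$, which has norm at most
$1$.  Keep the first columns $\bar y,\bar z$ and take
\[
S''=\bigl[\bar SR,\ \sqrt\kappa\,(y'-y)/2\bigr],\qquad
V''=\bigl[\bar VR,\ \sqrt\kappa\,\delta/2\bigr],\qquad\delta=z'-z.
\]
Since $\bar V=V(I+P)/2$,
\begin{equation}\label{eq:VV}
V''V''^{\top}=(1-\kappa)\bar V\bar V^{\top}
+\kappa\bigl(VPV^{\top}+\delta\delta^{\top}/4\bigr).
\end{equation}

Consider a common cut $j$.  Let $\theta=\ip{w_j}{v_j}-z_j\ge\|V_j\|$, and
define $\theta'$ likewise.  Then $\|\bar V_j\|\le\bar\theta$, and
\[
(VPV^{\top})_{jj}+\delta_j^2/4=\ip{V_j}{V'_j}+\delta_j^2/4
\le\theta\theta'+(\theta-\theta')^2/4=\bar\theta^2.
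\]
By \eqref{eq:VV}, $\|V''_j\|\le\bar\theta$, so the cut is obeyed.

Next let $\xi$ be a row of $AX$, $BX$ or $Z-W_tX$.  Let $\xi'$ and $\xi''$ be
the corresponding rows for the second and the new configuration.  Then
$\|\xi''\|^2\le\|\bar\xi\|^2+\kappa\|\xi'-\xi\|^2/4$, and so
\[
\|\xi''\|^q\le\bigl(\|\xi\|^q+\|\xi'\|^q\bigr)/2\qquad\text{for $q=2$ and $q=p$}.
\]
For $q=2$ this is the parallelogram law.  For $q=p$ it is the two-point
inequality $(x^2+(p-1)x'^2)^{p/2}\le(|x+x'|^p+|x-x'|^p)/2$ \cite{Beck}.  That
inequality extends from scalars to vectors because, by concavity of
$t^{p/2}$, its right side for vectors of given lengths is least when they are
parallel.  Thus \eqref{eq:adm} holds, and each of the first three terms of
the cost is at most its average.

Finally $\bar V\bar V^{\top}\succeq VPV^{\top}$, so \eqref{eq:VV} gives
\[
\det V''V''^{\top}\ge|\det V|\,|\det V'|\,
\bigl(1+\tfrac\kappa4\,\delta^{\top}(VPV^{\top})^{-1}\delta\bigr).
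\]
Write $\delta=V'\zeta$.  Since $|\delta_k|\ge\|V'_k\|$, we have
$\|\zeta\|\ge1$.  The last quadratic form equals
$\zeta^{\top}P\zeta>1/2$.  The cost is therefore below $(J+J')/2$ by at
least $\frac12\ln(1+\kappa/8)\ge c$.
\end{proof}

\begin{lemma}\label{lem:step}
\textup{(a)} If step $t$ is not flagged, then $E_t\ge E_{t-1}+c$.

\textup{(b)} If step $t$ is flagged, there is a vector $s_t$, equal to a
column of $X_t^-$ (in triangular form) times a number in $(0,1]$, such that
$\ip{\hat w_t}{s_t}=c/2$ and
\begin{equation}\label{eq:cheap}
\Lambda\sum_ia_i(X_t^-)^{p-2}(As_t)_i^2+2\sum_ih_i^{t-1}(Bs_t)_i^2
+\|W_{t-1}s_t\|^2\le c .
\end{equation}
Terms with $a_i(X_t^-)=0$, for which $(As_t)_i=0$, are omitted.

\textup{(c)} Under \eqref{eq:game}, deleting the last row of $Z$ from any
configuration raises its cost by at most $\beta$.  In particular
$E_t\ge E_{t-1}-\beta$.
\end{lemma}

\noindent{\bf Remark.}
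The vector $s_t$ plays the part of a conjugate direction.  It changes the
value of the new functional while its effect on all the earlier ones
together stays bounded.

\begin{proof}
(a) Take the minimizer for $E_{t-1}$ and append a zero column to $S$ and $V$.
Then append to $Z$ the row $\hat w_t^{\top}X+(0,\dots,0,1)$.  The result has
order $t$, obeys cuts $1,\dots,t-1$, still costs $E_{t-1}$, and has
$z_t=\ip{w_t}{v_t}$.  Since $h^t=h^{t-1}$, Lemma~\ref{lem:merge} with $k=t$
applies to this configuration and the minimizer for $E_t$.  It gives
$E_t^-\le(E_{t-1}+E_t)/2-c$.  As \eqref{eq:test} fails, $E_t\ge E_{t-1}+c$.

(b) In triangular form, the last column of $V$ in the minimizer for $E_t^-$ is
$(0,\dots,0,\gamma)^{\top}$ with $\gamma>0$.  Let $s$ be the last column of
$S$, and let $\alpha=\ip{\hat w_t}s$.  Let $q(s)$ be the left side of
\eqref{eq:cheap} with $s$ in place of $s_t$.

Delete the last column of $X$ and $Z$ and the last row of $Z$.  What remains
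is feasible for $E_{t-1}$.  By concavity,
$a^p-(a^2-x^2)^{p/2}\ge a^{p-2}x^2/2$ for $|x|\le a$.  Hence
\[
E_{t-1}\le E_t^--\tfrac12q(s)-\tfrac12(\gamma-\alpha)^2+\tfrac12+\ln\gamma
\le E_t^--\tfrac12q(s)+\alpha,
\]
where the second step uses $\ln\gamma\le\gamma-1$.  With \eqref{eq:test}
this yields $q(s)+c\le2\alpha$.  So $s_t=cs/(2\alpha)$ has the required form,
and $q(s_t)\le c^2/(2\alpha)\le c$.

(c) Let $\omega$ be the norm of the last row of $Z-W_tX$.  By
\eqref{eq:rowbound}, $\|V_t\|\le\omega+e\Gamma$.  Deleting the row divides
$\det VV^{\top}$ by at most $\|V_t\|^2$.  So the cost rises by at most
\[
-\tfrac12\omega^2+\tfrac12+\ln(\omega+e\Gamma)
\le-\tfrac12\omega^2+\tfrac12+\omega+\ln(e\Gamma)\le\beta.
\]
The last claim follows because lowering the weights does not raise the cost.
\end{proof}

\section{Extracting independent vectors}
\label{sec:extract}

Throughout this section we assume \eqref{eq:game} and write
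$\LL_0=\log_2(2MN\Gamma)>2$.  Thus $1/\kappa$, $1/c$ and $\beta$ are
$O(\LL_0)$.  All implied constants are absolute.  We show first that many
steps are flagged and that their directions $s_t$ are small collectively,
not merely one at a time.

\begin{lemma}\label{lem:many}
At least $cN/(4\beta)$ steps are flagged.  The matrix $S^*$ whose columns are
their vectors $s_t$ satisfies
\[
\|b(S^*)\|_\infty^2\le\log_2(3M),\qquad\|a(S^*)\|_1^2=O(\LL_0^5).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weights} and \eqref{eq:cheap}, a flagged step adds at most $c/2$
to the sum of the weights.  Hence $\sum_ih_i^N\le\Lambda+cN/2=3\Lambda$.  We
have $|(Bs_t)_i|\le1$ by \eqref{eq:adm}, and $1+x\ge2^x$ on $[0,1]$.
Therefore $h_i^N\ge(\Lambda/M)2^{b_i(S^*)^2}$, which gives the bound on
$b(S^*)$.

Write $u=Ty$ with $y$ as in \eqref{eq:rep}.  By \eqref{eq:game}, the
configuration $X=[y,0]$, $Z=[W_Ny,I]$ obeys all cuts.  Consequently
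\[
E_N\le\Lambda+\sum_ih^N_i\le cN .
\]
More precisely, if $m$ steps are flagged, then $E_N\le2\Lambda+cm/2$.
Lemma~\ref{lem:step} gives $E_N\ge(N-m)c-m\beta$.  Comparing the two bounds,
$m(\beta+3c/2)\ge cN/2$, so $m\ge cN/(4\beta)$.

It remains to bound $a(S^*)$.  The difficulty is that the first sum in
\eqref{eq:cheap} uses different coefficients at different steps.  We will
control all of them through their envelope
$\tilde a_i=\max_ta_i(X_t^-)$, the maximum being over flagged steps.  Let
$\rho(X)$ be the vector with entries $a_i(X)^{p/2}$.  For $x\ge x'\ge0$ with
$x>0$,
\[
\frac{x^p+x'^p}2-\Bigl(\frac{x+x'}2\Bigr)^p
\ge\frac\kappa8x^{p-2}(x-x')^2\ge\frac\kappa8\bigl(x^{p/2}-x'^{p/2}\bigr)^2.
\]
Suppose a configuration $(X,Z)$ is feasible for $E_j$ and costs at most
$E_j+\delta$.  Put it and the minimizer in triangular form, pad with zero
columns, and average.  The average costs at least $E_j$.  By the last
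display it costs at most
$E_j+\delta/2-\Lambda\kappa\|\rho(X)-\rho(X_j)\|^2/8$.  Hence
\begin{equation}\label{eq:stable}
\|\rho(X)-\rho(X_j)\|^2\le4\delta/(\Lambda\kappa).
\end{equation}

Put $\Psi_t=E_t+t\beta$.  This sequence is nondecreasing, with $\Psi_0=0$ and
$\Psi_N\le2N\beta$.  Deleting rows of $Z$ does not change $X$.  So
Lemma~\ref{lem:step}(c) and \eqref{eq:stable} give
\begin{align*}
\|\rho(X_t)-\rho(X_j)\|^2&\le4(\Psi_t-\Psi_j)/(\Lambda\kappa)
&&\text{for all }j<t,\\
\|\rho(X_t^-)-\rho(X_{t-1})\|^2&\le4\beta/(\Lambda\kappa)
&&\text{for flagged }t.
\end{align*}
Because the first bound holds for all pairs $j<t$, we can use the dyadic
argument of Rademacher and Menshov.  Let $k=1+\lfloor\log_2N\rfloor$.  Each
$\rho(X_t^-)$ is the sum of $\rho(X_t^-)-\rho(X_{t-1})$ and at most $k$
increments of $\rho(X_\cdot)$ over dyadic subintervals of $[0,N]$.  For each of the
$k$ possible lengths, the squared norms of these increments add up to at
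most $4\Psi_N/(\Lambda\kappa)$.  Applying the Cauchy--Schwarz inequality in each
coordinate and summing over the coordinates, we get
\[
\sum_i\tilde a_i^p\le(k+1)\,\frac{4(k\Psi_N+N\beta)}{\Lambda\kappa}=O(\LL_0^5).
\]

Since $p<2$, summing \eqref{eq:cheap} over the flagged steps gives
$\sum_i\tilde a_i^{p-2}a_i(S^*)^2\le cN/\Lambda=4$.  Moreover
$x^{2-p}\le e^2x^p+e/M$ for $x\ge0$, as one sees by treating $x\ge1/M$ and
$x<1/M$ separately.  By the Cauchy--Schwarz inequality again,
\[
\|a(S^*)\|_1^2\le4\sum_i\tilde a_i^{2-p}=O(\LL_0^5).\qedhere
\]
\end{proof}

To pass from these directions to independence we use two known results.
The first is a case of the restricted invertibility theorem of Spielman and
Srivastava \cite{SS}.  If $U$ is an $m\times k$ matrix with orthonormal
columns, then some set $\mathcal I$ of $\lfloor k/4\rfloor$ of its rows satisfies
$U_{\mathcal I}U_{\mathcal I}^{\top}\succeq\frac k{4m}I$.  The second is a
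case of the Sauer--Shelah lemma \cite{Sauer}.  A set containing more than
half of $\{\pm1\}^r$ takes all sign patterns on some $\lceil r/2\rceil$
coordinates.  This use of the latter goes back to Elton \cite{Elton}.

\begin{theorem}\label{thm:game}
There is an absolute constant $C_0$ with the following property.  If the
$v_t$ are chosen by the rule of Section~\ref{sec:detect} and \eqref{eq:game}
holds, then for every $\mu\ge\LL_0^{C_0}$ some $\lfloor N/\mu\rfloor$ of the
vectors $w_t$ are $1/(D\mu)$-independent.
\end{theorem}

\begin{proof}
Let $t_1<\dots<t_m$ be the flagged steps, and let $H$ be the $m\times m$
matrix with entries $H_{ij}=\ip{\hat w_{t_i}}{s_{t_j}}$.  By
Lemma~\ref{lem:step}(b) and \eqref{eq:rowbound},
\[
H_{jj}=c/2,\qquad\sum_{i<j}H_{ij}^2\le1,\qquad|H_{ij}|\le e\Gamma.
\]
Let $H_j$ be row $j$ of $H$, and put $\Sigma_j=I+\sum_{i<j}H_i^{\top}H_i$.  By the
Cauchy--Schwarz inequality,
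$H_j\Sigma_j^{-1}H_j^{\top}\ge H_{jj}^2/(\Sigma_j)_{jj}\ge c^2/8$.  Therefore
\[
\ln\det(I+H^{\top}H)=\sum_j\ln\bigl(1+H_j\Sigma_j^{-1}H_j^{\top}\bigr)\ge mc^2/9.
\]
Let $k$ be the number of singular values of $H$ that are at least $c/6$.  The
left side is at most $k\ln(1+e^2\Gamma^2N^2)+mc^2/36$.  With
Lemma~\ref{lem:many}, it follows that $k\ge N/\LL_0^{O(1)}$.  If $k<4$, then
$\lfloor N/\mu\rfloor=0$ for $C_0$ large enough and there is nothing to prove.

Otherwise let $U$ consist of the top $k$ left singular vectors of $H$, so that
$HH^{\top}\succeq(c/6)^2UU^{\top}$.  Restricted invertibility gives a set
$\mathcal I$ of $\lfloor k/4\rfloor$ rows for which $H_{\mathcal I}$ has a
right inverse $H_{\mathcal I}^{+}$ of operator norm at most
$(12/c)\sqrt{m/k}\le\LL_0^{O(1)}$.  Put $Y=S^*H_{\mathcal I}^{+}$.  Then
\[
\ip{w_{t_i}}{TY\sigma}=\sigma_i\qquad
(i\in\mathcal I,\ \sigma\in\R^{\mathcal I}).
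\]
By Lemma~\ref{lem:many}, $\|a(Y)\|_1$ and $\|b(Y)\|_\infty$ are at most
$\LL_0^{O(1)}$.  For a uniformly random sign vector $\sigma$,
\[
\E\|AY\sigma\|_1+\E\|BY\sigma\|_\infty
\le\|a(Y)\|_1+\sqrt{2\ln(2M)}\,\|b(Y)\|_\infty\le\LL_0^{O(1)}.
\]
Take $C_0$ so large that the right side is at most $\mu/4$.  By Markov's
inequality, $TY\sigma\in\mu Q\subseteq D\mu K$ for at least three quarters of
the sign vectors.  By the Sauer--Shelah lemma these take all patterns on at
least half of $\mathcal I$.  The corresponding vectors $w_{t_i}$ are
$1/(D\mu)$-independent.  There are at least $k/16$ of them, which is at least
$N/\mu$ for $C_0$ large enough.
\end{proof}

\section{Minimizing without knowledge of the modulus}
\label{sec:method}

We now return to \eqref{eq:prob}.  The vectors fed to the rule will come from
a line search.  Its purpose is to keep successive gradients close to each
other in the sense of Lemma~\ref{lem:two}, whatever $\Omega$ may be.

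\begin{lemma}\label{lem:line}
Let $f\in\FF(\Omega,G)$, $x,v\in K$ and $\eta>0$.  With
$O(\log(2+G/\eta))$ evaluations on the segment $[x,v]$, and without knowing
$\Omega$ or $G$, one can find $x^+\in[x,v]$ and an affine function $\phi\le f$
such that
\[
f(x^+)\le f(x),\qquad\|\nabla\phi\|_*\le G,\qquad
\phi\ge f(x^+)-\eta\ \text{ on }[x,v].
\]
\end{lemma}

\begin{proof}
Call $\ip g{v-x}$ the slope of a subgradient $g$; its magnitude is at most
$2G$.  If the slope at $x$ is nonnegative, take $x^+=x$.  If the slope at $v$
is nonpositive, take $x^+=v$.  In these cases $\phi$ is the linearization at
$x^+$.

Otherwise bisect, keeping a left endpoint of negative slope and a right
endpoint of nonnegative slope.  Let $x^+$ be the endpoint with the smaller
value.  The value at the left endpoint is at most $f(x)$, so
$f(x^+)\le f(x)$.  Let $\phi$ be the convex combination of the two
linearizations that is constant on $[x,v]$.  After $j$ bisections both
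linearizations are at least $f(x^+)-2G\,2^{-j}$ at the left endpoint, and hence
so is $\phi$.  Stop as soon as the constant value is at least $f(x^+)-\eta$.
\end{proof}

The complete method follows.  In it, $\underline f$ denotes the minimum over
$K$ of the maximum of all affine minorants of $f$ found so far, including
the linearization at $0$.  Thus $\underline f\le\min_Kf$ at all times.  We
call one execution of the loop on $t$ a \emph{block}.

\begin{alg}\label{alg}\upshape
\begin{tabbing}
\\
++\=++\=++\=++\=++\=\kill
\>evaluate $f$ at $0$, with subgradient $g^0$;\\
\>{\bf for} $N=1,2,4,\dots$\\
\>\>$x=0$; \ $\Delta=\|g^0\|_*/4$;\\
\>\>{\bf while} $4\Delta>\epsilon$\\
\>\>\>start the rule of Section~\ref{sec:detect} afresh, with $N$ steps;
 \ $x_0=x$;\\
\>\>\>{\bf for} $t=1,\dots,N$\\
\>\>\>\>obtain $v_t$ from the rule;\\
\>\>\>\>apply Lemma~\ref{lem:line} to $[x_{t-1},v_t]$ with $\eta=\Delta/N$,
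 giving $x_t$ and $\phi_t$;\\
\>\>\>\>$g_t=\nabla\phi_t$; \ pass $w_t=g_t/\Delta$ to the rule;\\
\>\>\>$x=x_N$; \ $\Delta=\Delta/2$;\\
\>\>{\bf if} $f(x)-\underline f\le\epsilon$ {\bf return} $x$
\end{tabbing}
\end{alg}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.  Let $K$ have
a representation of size $M$ and distortion $D$, let $\Omega$ be any modulus,
and let $0<\epsilon\le G$.  Put $\LL=\log_2(2MDG/\epsilon)$ and
$\lambda=D\LL^C$.  For every $f\in\FF(\Omega,G)$, Algorithm~\ref{alg}
evaluates $f$ only on $K$ and returns an $\epsilon$-solution.  The number of
evaluations is at most each of
\[
\lambda\bigl(1+m(\epsilon/\lambda)\bigr)\qquad\text{and}\qquad
\lambda\bigl(1+N^*(\Omega,G,\epsilon/\lambda)\bigr).
\]
\end{theorem}

\begin{proof}
A returned point is an $\epsilon$-solution by the stopping test.  Say that a
block \emph{fails} if it starts with $f(x_0)-\underline f\le4\Delta$ and ends
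with $f(x_N)-\underline f>2\Delta$.  For each $N$, the first of these inequalities
holds initially, because $\underline f\ge f(0)-\|g^0\|_*$.  So the algorithm
stops no later than the first $N$ for which no block fails.

Consider a block that fails.  Let $u\in K$ attain $\underline f$ at the end of
the block.  For every $t$,
\[
\ip{g_t}{v_t-u}=\phi_t(v_t)-\phi_t(u)\ge f(x_t)-\Delta/N-\underline f\ge\Delta .
\]
Thus \eqref{eq:game} holds with $\Gamma=DG/\Delta$.  Since
$\epsilon/4<\Delta\le G/4$, Theorem~\ref{thm:game} applies with
\[
\mu=(\LL+2+\log_2N)^{C_0}.
\]
Put $\nu=40D\mu^2$.  We claim that
\begin{equation}\label{eq:claim}
m(\Delta/\nu)\ge\lfloor N/\nu\rfloor .
\end{equation}
We may assume $N\ge\nu$.

By Theorem~\ref{thm:game}, some
$\lfloor N/\mu\rfloor$ of the $g_t$ are $\Delta/(D\mu)$-independent.  List
their indices in increasing order and group them into disjoint consecutive
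pairs $(j,t)$ with $j<t$.  There are at least $N/(4\mu)$ pairs.  The sequence
\[
\tau_t=t+N\bigl(f(x_0)-f(x_t)\bigr)/\Delta
\]
increases from $0$ to at most $5N$.  Hence at least $N/(8\mu)$ of the pairs
have $\tau_t-\tau_j\le40\mu$, and we keep only these.

The point $x_i$ lies on the segments searched at steps $i$ and $i+1$.
Lemma~\ref{lem:two} at $x_i$ therefore gives
\[
\ip{g_{i+1}-g_i}d\le\Omega(d)+f(x_i)-f(x_{i+1})+2\Delta/N .
\]
Summing over $j\le i<t$ for a kept pair,
\[
\ip{g_t-g_j}d\le2(\tau_t-\tau_j)\bigl(\Omega(d)+\Delta/N\bigr)
\le80\mu\bigl(\Omega(d)+\Delta/N\bigr).
\]
So the vectors $w=(g_t-g_j)/(80\mu)$ satisfy $\ip wd\le\Omega(d)+\Delta/N$ and
$\|w\|_*\le G$.  By \eqref{eq:indep} they are $\Delta/\nu$-independent,
because $2\Delta/(80D\mu^2)=\Delta/\nu$.  Choose $m=\lfloor N/\nu\rfloor$ of
them.  Then $\Delta/N\le(\Delta/\nu)/m$, so \eqref{eq:small} holds with
$\Delta/\nu$ in place of $\epsilon$.  This proves \eqref{eq:claim}.

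Since $m(\cdot)$ is nonincreasing, no block fails if
$N\ge\nu(1+m(\epsilon/(4\nu)))$.  Let $\lambda_1=D\LL^{C_1}$, and let $N$ be
the least power of two with $N\ge\lambda_1(1+m(\epsilon/\lambda_1))$.  As
$m(\cdot)\le2M$, we have $\log_2N\le(C_1+2)\LL$.  Therefore
\[
4\nu\le160D\bigl((C_1+4)\LL\bigr)^{2C_0}\le\lambda_1
\]
if the absolute constant $C_1$ is large enough, and no block fails for this
$N$.

Each pass of the outer loop has $O(\LL)$ blocks, and each line search up to
this $N$ takes $O(\LL)$ evaluations.  The total is $O(N\LL^2)$, which gives the
first bound.  By Theorem~\ref{thm:lower}, for every $\epsilon'>0$,
\[
m(\epsilon')\le20\Bigl(1+N^*\Bigl(\Omega,G,
\frac{\epsilon'}{2400(2+\ln2M)}\Bigr)\Bigr).
\]
The second bound follows on increasing $C$.
\end{proof}

\section{Remarks on particular sets and moduli}
\label{sec:remarks}

We first justify the examples of representations given in
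Section~\ref{sec:intro}.  A symmetric polytope given by its vertices has
$A=I$ and $B=0$, and one given by its facets has $T=I$ and $A=0$.  Passing to a
linear image, or to a section by a subspace, preserves size and distortion.
For a product of $r$ sets, average the $r$ constraints in $\ell_1$ and stack
the constraints in $\ell_\infty$.  The sizes add, and the largest distortion
is multiplied by at most $r$.  Intersections and Minkowski sums are sections
and images of products, so they are covered too.

Now let $K$ be the unit ball of a norm that is invariant under permutations
and sign changes.  Let $r=1+\lfloor\log_2n\rfloor$.  For $0\le k<r$, let
$\theta_k$ be the largest number such that $K$ contains the vector with $2^k$
entries equal to $\theta_k$ and the rest zero.  The set
\[
P_k=\{y:\ \|y\|_\infty\le\theta_k,\ \|y\|_1\le2^k\theta_k\}
\]
is contained in $K$, because its extreme points are.  If $x\in K$, the entries
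of $x$ with ranks $2^k,\dots,2^{k+1}-1$ in decreasing order of magnitude form
a vector in $P_k$.  Hence $K\subseteq\sum_kP_k\subseteq rK$, and $K$ has a
representation of size $O(rn)$ and distortion at most $r^2$.  Ellipsoids are
linear images of the Euclidean ball.

Theorem~\ref{thm:main} reduces the analysis of a new problem class to an
estimate of $m(\epsilon)$, and such estimates can be short.  Suppose
$w_1,\dots,w_m$ are $\epsilon$-independent.  Let $\xi$ be a standard Gaussian
vector in a subspace $\mathcal U\subseteq\R^m$ of dimension at least $m/2$.
The variances of the $\xi_j$ are at most $1$ and add up to $\dim\mathcal U$.
So $\E\|\xi\|_1\ge\sqrt{2/\pi}\,m/2$, and \eqref{eq:indep} gives
\begin{equation}\label{eq:gauss}
\epsilon m/3\le\E\Bigl\|\sum_j\xi_jw_j\Bigr\|_*.
\end{equation}

As a first example, let $K$ be the Euclidean ball of radius $R$.  Let
$\Omega(d)=L\|d\|^2$ on a subspace $\mathcal V$ of codimension $k$, and
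$\Omega(d)=\infty$ elsewhere.  This allows a smooth convex function plus an
arbitrary convex function of $k$ unknown linear forms.  By \eqref{eq:small},
the projection of $w_j$ on $\mathcal V$ has squared norm at most
$4L\epsilon/m$.  If $m\ge2k$, take
$\mathcal U=\{\xi:\sum_j\xi_jw_j\in\mathcal V\}$.  The right side of
\eqref{eq:gauss} is then at most $2R\sqrt{L\epsilon}$, so
\[
m(\epsilon)\le\max\bigl(2k,\ 6R\sqrt{L/\epsilon}\bigr).
\]
This has the form of the classical bound for linear CG with $k$ large
outlying eigenvalues.

As a second example, let $K$ be the $\ell_1$ ball of radius $R$, as in the
LASSO.  Let $f(x)=\psi(\Phi x)$, where $\psi$ is convex with $1$-Lipschitz
gradient, so that we may take $\Omega(d)=\|\Phi d\|^2$.  Suppose the columns
of $\Phi$ lie within distance $\delta$ of a subspace $\mathcal V$ of dimension
$k$.  By \eqref{eq:small}, $w_j=\Phi^{\top}\zeta_j$ with
$\|\zeta_j\|^2\le4\epsilon/m$.  The matrix $\Xi=[\zeta_1,\dots,\zeta_m]$
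therefore has at most $m/4$ singular values above $4\sqrt{\epsilon/m}$.

If $m\ge4k$, let $\mathcal U$ consist of the $\xi$ that are orthogonal to the
corresponding right singular vectors and satisfy $\Xi\xi\perp\mathcal V$.
Each entry of $\Phi^{\top}\Xi\xi$ is then Gaussian with standard deviation at
most $4\delta\sqrt{\epsilon/m}$.  The right side of \eqref{eq:gauss} is at
most $4R\delta\sqrt{2\epsilon\ln(2n)/m}$, so
\[
m(\epsilon)\le\max\Bigl(4k,\ 7\bigl(R^2\delta^2\ln(2n)/\epsilon\bigr)^{1/3}\Bigr).
\]
For $k=0$ this is the $\epsilon^{-1/3}$ rate for the $\ell_1$ ball obtained in
\cite{Log}.  For $k>0$ it shows that $k$ factors common to the columns cost
only additively.  In both examples the algorithm is told neither $k$ nor
$\mathcal V$.

\section{Conclusion}

We have shown that, on symmetric sets with a small $\ell_1$--$\ell_\infty$
representation, independence of gradients determines the number of
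evaluations needed for convex minimization under any modulus of smoothness.
The precision is a polylogarithmic factor, times the distortion, in the count
and in the accuracy.  To that precision, neither knowledge of the modulus nor
randomization is of any help.  Acceleration enters the proof in one place: a
line search makes the slack in \eqref{eq:small} equal to $\epsilon/m$ rather
than $\epsilon$.

Several questions remain.  On the theoretical side, we do not know which
other feasible sets admit a single method that is nearly optimal for all moduli;
the nuclear and operator norm balls are natural candidates.  A modulus is
also a global quantity, so our theorem takes no advantage of smoothness that
varies from point to point, as it does for log-barrier functions.

On the practical side, we have made no attempt to reduce the exponent $C$ and
have not tested the method.  It stores the gradients it has seen, assumes
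exact solutions of two convex programs per step, and does not reduce to
linear CG on quadratics.  It would be interesting to know whether a test
as cheap as that of \cite{KV} can take the place of \eqref{eq:test}.

\begin{thebibliography}{99}
\small
\bibitem{BCL} K.~Ball, E.~Carlen and E.~Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms.
\emph{Invent. Math.} 115:463--482, 1994.

\bibitem{Beck} W.~Beckner.
Inequalities in Fourier analysis.
\emph{Ann. of Math.} 102:159--182, 1975.

\bibitem{BGP} G.~Braun, C.~Guzm\'an and S.~Pokutta.
Lower bounds on the oracle complexity of nonsmooth convex optimization via
information theory.
\emph{IEEE Trans. Inform. Theory} 63:4709--4724, 2017.

\bibitem{BL} S.~Bubeck and Y.~T. Lee.
Black-box optimization with a politician.
arXiv:1602.04847, 2016.

\bibitem{BGMM} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio and M.~Molina.
The first-order oracle complexity of Lipschitz convex optimization in nondual
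settings.
arXiv:2609.20687, 2026.

\bibitem{Elton} J.~Elton.
Sign-embeddings of $\ell_1^n$.
\emph{Trans. Amer. Math. Soc.} 279:113--124, 1983.

\bibitem{FRS} D.~Foster, A.~Rakhlin and K.~Sridharan.
ZigZag: a new approach to adaptive online learning.
\emph{Conference on Learning Theory}, 2017.

\bibitem{Guz} C.~Guzm\'an.
Open problem: the oracle complexity of smooth convex optimization in
nonstandard settings.
\emph{Conference on Learning Theory}, 2015.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
\emph{J. Complexity} 31:1--14, 2015.

\bibitem{HS} M.~Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
\emph{J. Res. Nat. Bur. Standards} 49:409--436, 1952.

\bibitem{JTZ} L.~Jiang, K.~Tang and Z.~Zhang.
Optimal parameter-free first-order methods for convex optimization with
unknown growth and smoothness.
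arXiv:2607.11878, 2026.

\bibitem{KV} S.~Karimi and S.~Vavasis.
Detecting and correcting the loss of independence in nonlinear conjugate
gradient.
arXiv:1202.1479, 2012.

\bibitem{KV2} S.~Karimi and S.~Vavasis.
Nonlinear conjugate gradient for smooth convex functions.
arXiv:2111.11613, 2021.

\bibitem{KDG} I.~Kuruzov, I.~Dorofeev and A.~Gasnikov.
Forgetting matters: when subspace optimization accelerates without the strong
convexity parameter.
arXiv:2611.00727, 2026.

\bibitem{Lan} G.~Lan.
Bundle-level type methods uniformly optimal for smooth and nonsmooth convex
optimization.
\emph{Math. Program.} 149:1--45, 2015.

\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang.
Accelerated gradient algorithms with adaptive subspace search for
instance-faster optimization.
arXiv:2312.03218, 2023.

\bibitem{Log} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa,
O.~Osmanov and D.~Dvinskikh.
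The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.

\bibitem{NN} A.~Nemirovskii and Yu.~Nesterov.
Optimal methods of smooth convex minimization.
\emph{USSR Comput. Math. Math. Phys.} 25(2):21--30, 1985.

\bibitem{NY} A.~Nemirovsky and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nes} Yu.~Nesterov.
Universal gradient methods for convex optimization problems.
\emph{Math. Program.} 152:381--404, 2015.

\bibitem{AllDim}
Optimal oracle complexity across all dimensions with quadratic work per
iteration.
arXiv:2612.37288, 2026.

\bibitem{Sauer} N.~Sauer.
On the density of families of sets.
\emph{J. Combin. Theory Ser. A} 13:145--147, 1972.

\bibitem{SS} D.~Spielman and N.~Srivastava.
An elementary proof of the restricted invertibility theorem.
\emph{Israel J. Math.} 190:83--91, 2012.

\bibitem{Sri} K.~Sridharan.
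\emph{Learning from an Optimization Viewpoint}.
PhD thesis, Toyota Technological Institute at Chicago, 2012.

\bibitem{TKE} S.~Tarasov, L.~Khachiyan and I.~Erlikh.
The method of inscribed ellipsoids.
\emph{Soviet Math. Dokl.} 37:226--230, 1988.
\end{thebibliography}
\end{document}
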